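\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cW}{\mathcal W}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\LC}{\mathsf D}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm F}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{LE CAM EQUIVALENCE FOR GAUSSIAN PROCESSES\\ WITH POWER-LAW TYPE SPECTRA\\ UNDER HIGH-FREQUENCY OBSERVATION}
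\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a global approximation, in Le Cam's distance, of $n$ observations of a centered stationary Gaussian sequence with unknown spectral density $f$. We assume that $\log f$ is uniformly H\"older of order $\beta>1/2$ as a function of log-frequency, and that $f$ grows at most like an integrable power below the frequency $\pi/n$. The density may depend on $n$ and need not be bounded above or below, so long memory and high-frequency sampling are allowed.

For every $J_n\to\infty$ with $J_n\le n/2$, the sample is asymptotically equivalent to $J_n$ dependent observations that carry the lowest frequencies, together with an independent observation of $\log f$ in Gaussian white noise at the other frequencies. Minimax rates in probability agree with those of the pure white noise model on every subfamily. Equivalence to that model holds if $\log f$ can be estimated uniformly consistently at frequencies of order $1/n$. For families convex in $\log f$, this condition is also necessary.

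For the mixed fractional Ornstein--Uhlenbeck process, with mesh $\Delta_n\le1\le n\Delta_n$ and $(\sigma,H,\alpha)$ in a compact box, equivalence to white noise holds if and only if $n\Delta_n\to\infty$ and the box either excludes $\sigma=0$ or lies in $\{H\le3/4\}$. We also find the exact asymptotic maximin power for testing short against long memory when the short-memory part of $\log f$ is Lipschitz.
\end{abstract}

\section{Introduction}
Our starting point is the stationary mixed fractional Ornstein--Uhlenbeck (mfOU) process
\begin{equation}\label{eq:model}
\mathrm dX_t=-\alpha X_t\dd t+\sigma\dd B^H_t+\mathrm dW_t,
\end{equation}
where the fractional Brownian motion $B^H$ and the Brownian motion $W$ are independent. It is observed at $\Delta_n,\dots,n\Delta_n$, and $T_n=n\Delta_n$. Cai, Shang and Zhang \cite{CSZ} study its local asymptotic normality (LAN) for $H>3/4$ and polynomial meshes. Their analysis treats whitened Toeplitz matrices as if they were diagonal in frequency, and treats frequencies below $1/n$ as unresolved. We ask how far this picture describes the whole experiment, including infinite-dimensional versions of it. The question joins three lines of work.

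First, LAN has been studied for many Gaussian arrays. These include fractional Gaussian noise \cite{BF}, noisy fractional Brownian motion \cite{ST}, and mixed fractional models \cite{CS,CSZ,CSXZ}, where Cheridito's threshold $H=3/4$ \cite{Ch} changes the rates. Sabel and Schmidt-Hieber \cite{SSH} found a related phase transition in the Fisher information. Chong and Mies \cite{CM} give general sufficient conditions for LAN of stationary arrays, and \cite{SW,Infill} treat random fields under infill sampling. These results concern finitely many parameters.

Second, semiparametric inference under long memory often regards the log-periodogram as $\log f$ plus independent noise \cite{GPH,Ro}. Optimal rates for the memory parameter are known \cite{GRS}. For regular short-memory spectra, the law of independent ordinates is contiguous to the true law \cite{CGR}. Under long memory, the lowest ordinates remain biased and correlated in the limit \cite{HB}, and procedures have been justified one at a time.

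Third, asymptotic equivalence \cite{BL,Nu} transfers all decision problems with bounded loss at once. The closest earlier result is that of Golubev, Nussbaum and Zhou \cite{GNZ}. They proved equivalence to a Gaussian variance regression and to white noise, for spectral densities that are bounded above and below and have Sobolev or Besov smoothness above $1/2$. A locally stationary version is in \cite{BMR}. Equivalence is also known for a volatility function under microstructure noise \cite{Re} and for a regression function under fractional noise of known law \cite{SH}. The assumptions of \cite{GNZ} exclude long memory. They also exclude \eqref{eq:model} for every $H$ when $\Delta_n\to0$.

Our aim is to remove the boundedness assumption. We work with a scale-invariant H\"older class that is stable under aliasing. Theorem~\ref{thm:product} gives an equivalent experiment on the entire class. Theorem~\ref{thm:rates} shows that rates can always be computed in white noise. Theorem~\ref{thm:equiv} gives conditions for full equivalence to white noise. For the mfOU model these conditions are necessary and sufficient, and they give the threshold $3/4$ a new role.

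The main observation is that a rough guess $f_0$ of $f$ is enough. After whitening by $f_0$ and a suitable rotation, the covariance matrices of all densities near $f_0$ are simultaneously diagonal outside a low-frequency block, up to a vanishing Frobenius error. The required accuracy is so low that $f_0$ can be obtained by randomly rounding an estimator. With high probability the rounded value does not depend on the data, so the dependent sample never has to be split.

\paragraph{Notation.}
A \emph{randomization} is a Markov kernel that does not depend on the unknown parameter. The Le Cam distance $\LC$ between experiments $(P_\theta)$ and $(Q_\theta)$ is the larger of $\inf_{\mathsf M}\sup_\theta\norm{\mathsf MP_\theta-Q_\theta}_{\rm TV}$ and the same quantity with $P$ and $Q$ exchanged, where $\mathsf M$ runs over randomizations. Estimators may be randomized. We refer to \cite{St} for standard decision theory. The norm of $L^2(\R)$ is $\norm\cdot$. The Frobenius, operator and trace norms are $\norm\cdot_\F$, $\norm\cdot_\op$ and $\norm\cdot_1$. Unless stated otherwise, constants $c,C>0$ depend only on the numbers $\beta,K$ introduced below.

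Section~2 states the results. Section~3 collects preliminary facts. Section~4 analyzes the whitened covariance matrices, and Section~5 proves the three theorems. Section~6 treats the applications. Appendix~A passes from independent variances to white noise, and Appendix~B shows that $\beta>1/2$ is needed.

\section{Main Results}
We measure frequency in units of $\pi/n$ and parametrize an even spectral density $f$ by
\[
\ell(x)=\log f(\pi x/n),\qquad 0<|x|\le n.
\]
Fix $\beta\in(1/2,1]$ and $K\ge1$. Let $\cF_n$ be the set of even real functions $\ell$ such that
\begin{align}
|\ell(x)-\ell(y)|&\le K|\log(x/y)|^\beta &&\text{for }x,y\in(0,n],\ \tfrac12\le x/y\le2,\tag{A1}\label{A1}\\
e^{\ell(x)}&\le Ke^{\ell(1)}x^{-1+1/K}&&\text{for }0<x\le1.\tag{A2}\label{A2}
\end{align}
The level of $\ell$ is unrestricted. Iterating \eqref{A1} gives
\begin{equation}\label{eq:growth}
e^{\ell(x)-\ell(y)}\le e^K\max(x/y,y/x)^{2K},\qquad x,y\in(0,n].
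\end{equation}
For integers $0\le J<n$, consider the following experiments.
\begin{itemize}[itemsep=2pt]
\item The \emph{exact experiment} $\cE_n$ observes $X\sim\mathcal N(0,\Sigma_n(\ell))$, where
\[
\Sigma_n(\ell)_{st}=\frac1{2\pi}\int_{-\pi}^{\pi}f(\lambda)e^{i(t-s)\lambda}\dd\lambda=\frac1{2n}\int_{-n}^ne^{\ell(x)}e^{i\pi(t-s)x/n}\dd x.
\]
\item The \emph{Whittle experiment} $\cG_{J,n}$ observes independent $Z_j\sim\mathcal N(0,e^{\ell(j)})$, $J<j\le n$.
\item The \emph{white noise experiment} $\cW_{J,n}$ observes $\mathrm dY(x)=\ell(x)\dd x+\sqrt2\dd\mathbb W(x)$ on $(J,n]$, where $\mathbb W$ is a standard Brownian motion.
\end{itemize}
Put $\cG_n=\cG_{0,n}$ and $\cW_n=\cW_{0,n}$. In the original units, $\cW_n$ observes $\log f$ on $(0,\pi]$ in white noise of level $\sqrt{2\pi/n}$. For $1\le J<n$, the experiment $\cE_J$ is formed with the restriction of $\ell$ to $0<|x|\le J$. It is a stationary sample of size $J$ with spectral density $f(J\lambda/n)$.

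\begin{theorem}\label{thm:product}
With parameter set $\cF_n$,
\[
\lim_{J\to\infty}\ \sup_{n\ge2J}\ \LC\bigl(\cE_n,\ \cE_J\otimes\cW_{J,n}\bigr)=0.
\]
The same holds with $\cG_{J,n}$ in place of $\cW_{J,n}$.
\end{theorem}

The dependent block $\cE_J$ can affect limiting risks, but it does not affect rates.

\begin{theorem}\label{thm:rates}
For every $\eps>0$ there are $C_\eps$ and $n_\eps$ with the following property. If $n\ge n_\eps$ and $(P_\ell)$, $(Q_\ell)$ are any two of $\cE_n,\cG_n,\cW_n$, then some randomization $\mathsf M$ satisfies
\begin{equation}\label{eq:dom}
\mathsf MP_\ell(\mathcal A)\le C_\eps Q_\ell(\mathcal A)+\eps\qquad\text{for all events $\mathcal A$ and all $\ell\in\cF_n$.}
\end{equation}
Hence, for any sets $\Theta_n\subset\cF_n$ and any losses with values in $[0,1]$, the minimax risk tends to zero in all three experiments or in none.
\end{theorem}

Apply this to the losses $\mathbf 1\{\text{error}>M_nr_n\}$ for arbitrary $M_n\to\infty$. It follows that a rate $r_n$ is uniformly attainable in probability in $\cE_n$ exactly when it is in $\cW_n$.

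For full equivalence we use two conditions on the sets $\Theta_n\subset\cF_n$.
\begin{enumerate}[itemsep=2pt]
\item[(E)] For every fixed $x>0$, $\ \inf_{\hat\ell}\sup_{\ell\in\Theta_n}\Ex_\ell\min\{1,|\hat\ell-\ell(x)|\}\to0$ in $\cW_n$.
\item[(L)] For all fixed $x,\delta>0$, with $\inf\emptyset=\infty$,
\[
\inf\Bigl\{\int_0^n(\ell-\ell_0)^2:\ \ell,\ell_0\in\Theta_n,\ |\ell(x)-\ell_0(x)|\ge\delta\Bigr\}\to\infty.
\]
\end{enumerate}
By Theorem~\ref{thm:rates}, (E) may equally be stated in $\cE_n$. Condition (L) is a Lindeberg condition. It plays the part of the operator/Frobenius criterion of \cite{CSZ}.

\begin{theorem}\label{thm:equiv}
Restrict the experiments to $\Theta_n\subset\cF_n$.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item If {\rm(E)} holds, then $\LC(\cE_n,\cW_n)\to0$ and $\LC(\cE_n,\cG_n)\to0$.
\item If $\LC(\cE_n,\cW_n)\to0$, then {\rm(L)} holds.
\item If every $\Theta_n$ is convex, then {\rm(E)}, {\rm(L)} and $\LC(\cE_n,\cW_n)\to0$ are equivalent.
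\end{enumerate}
\end{theorem}

\subsection{Two applications}
Set $\rho=2H-1$ and $A=\sigma^2\Gamma(2H+1)\sin(\pi H)$. The sampled process \eqref{eq:model} has spectral density
\begin{equation}\label{eq:alias}
f_\theta(\lambda)=\frac1{\Delta_n}\sum_{k\in\mathbb Z}\phi_\theta\Bigl(\frac{\lambda+2\pi k}{\Delta_n}\Bigr),\qquad
\phi_\theta(\omega)=\frac{1+A|\omega|^{-\rho}}{\alpha^2+\omega^2}.
\end{equation}

\begin{corollary}\label{cor:mfou}
Assume $\Delta_n\le1\le T_n$. Let $\theta=(\sigma,H,\alpha)$ range over $[\sigma_-,\sigma_+]\times[H_-,H_+]\times[\alpha_-,\alpha_+]$, where $0\le\sigma_-<\sigma_+$, $0<H_-\le H_+<1$ and $0<\alpha_-<\alpha_+$. Then Theorems~\ref{thm:product} and~\ref{thm:rates} apply. Moreover, the sample is asymptotically equivalent to
\[
\mathrm dY(\lambda)=\log f_\theta(\lambda)\dd\lambda+\sqrt{2\pi/n}\dd\mathbb W(\lambda),\qquad 0<\lambda\le\pi,
\]
if and only if $T_n\to\infty$ and at least one of $\sigma_->0$ and $H_+\le3/4$ holds.
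\end{corollary}

\begin{corollary}\label{cor:lm}
Let $f(\lambda)=\lambda^{-\rho}e^{v(\lambda)}$ on $(0,\pi]$. Here $\rho\in[\rho_-,\rho_+]$ with $\rho_-\le0<\rho_+<1$, and $|v(\lambda)-v(\mu)|\le L|\lambda-\mu|^\beta$ with fixed $L>0$ and $\beta\in(1/2,1]$. Both $\rho$ and $v$ are unknown.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item The experiments $\cE_n$, $\cG_n$ and $\cW_n$ are asymptotically equivalent.
\item Let $\beta=1$, $r>0$ and $a\in(0,1)$. The maximin power of level-$a$ tests of $\rho=0$ against $\rho\ge rn^{-1/3}$ in $\cE_n$ converges to
\[
\Phi\Bigl(\sqrt{\frac{r^3}{6\pi L}}-\Phi^{-1}(1-a)\Bigr),
\]
where $\Phi$ is the standard normal distribution function.
\end{enumerate}
\end{corollary}

\section{Preliminaries: Gaussian distances and orthonormal systems}
The total variation distance is at most the Hellinger distance, whose square is at most the Kullback--Leibler divergence $\KL$. The two divergences between $\mathcal N(0,B)$ and $\mathcal N(0,B')$ add up to $\frac12\norm{B^{-1/2}(B-B')B'^{-1/2}}_\F^2$. Therefore
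\begin{equation}\label{eq:KL}
B,B'\succeq cI\quad\Longrightarrow\quad\KL\bigl(\mathcal N(0,B)\,\|\,\mathcal N(0,B')\bigr)\le\norm{B-B'}_\F^2/(2c^2).
\end{equation}
Since $\Ex_P(\log\mathrm dP/\mathrm dQ)_+\le\KL(P\|Q)+1$, Markov's inequality gives
\begin{equation}\label{eq:KLdom}
P(\mathcal A)\le e^{(\KL(P\|Q)+1)/\eps}Q(\mathcal A)+\eps.
\end{equation}

A \emph{system of size $n$} is a row $F=(a_1,\dots,a_n)$ of orthonormal functions in $L^2(\R)$ with $a_j(-x)=\overline{a_j(x)}$. We also regard it as an isometry $\mathbb C^n\to L^2(\R)$. For real even $g$, the matrix $F^*gF=\int g(x)F(x)^*F(x)\dd x$ is real and symmetric. The reproducing kernel of $F$ is $k_x=\sum_j\overline{a_j(x)}a_j$. It depends only on the span of $F$, and $\norm{k_x}=|F(x)|$.

The next lemma is a pointwise estimate for the direct rotation of Davis and Kahan \cite{DK}.

\begin{lemma}\label{lem:rot}
Let $F,F'$ be systems of size $n$ with reproducing kernels $k_x,k'_x$. There is a real orthogonal matrix $V$ such that $|F(x)V-F'(x)|^2\le2\norm{k_x-k'_x}^2$ for all $x$.
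\end{lemma}

\begin{proof}
The matrix $F^*F'$ is real. By its singular value decomposition, real orthogonal changes of the two bases give systems $(a_j)$ and $(b_j)$ with $\langle a_i,b_j\rangle=c_j\delta_{ij}$ and $0\le c_j\le1$. Then
\[
\norm{k_x-k'_x}^2=\sum_j\Bigl(c_j|a_j(x)-b_j(x)|^2+(1-c_j)\bigl(|a_j(x)|^2+|b_j(x)|^2\bigr)\Bigr)\ge\frac12\sum_j|a_j(x)-b_j(x)|^2 .
\]
Apply the inverse of the second change of basis to both systems.
\end{proof}

Let $\mathbb I_n=\{-\frac{n-1}2,-\frac{n-3}2,\dots,\frac{n-1}2\}$, and let $\cP_n$ be the span of the functions $e^{i\pi tx/n}$, $t\in\mathbb I_n$. Inside norms and inner products, elements of $\cP_n$ are restricted to $[-n,n]$. We use the systems
\[
E_n(x)=\Bigl(\frac{e^{i\pi tx/n}}{\sqrt{2n}}\mathbf 1_{|x|\le n}\Bigr)_{t\in\mathbb I_n},\qquad
E_{J,n}(x)=E_{n-J}(x-J\operatorname{sgn}x)\mathbf 1_{|x|>J},
\]
with reproducing kernels $d^n_x$ and $d_x^{J,n}$. Note that $\Sigma_n(\ell)=E_n^*e^\ell E_n$. Put
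\[
s_x(y)=\frac{\sin(\pi(y-x)/2)}{\pi(y-x)}.
\]

\begin{lemma}\label{lem:flat}
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item There is an orthonormal basis $o_1,\dots,o_n$ of $\R^n$ with $|(E_no_j)(y)|\le C/(1+||y|-j|)$.
\item For $|x|\le n$ and for $J<|x|\le n$, respectively,
\[
\norm{d_x^n-s_x}^2\le\frac C{1+n-|x|},\qquad
\norm{d_x^{J,n}-s_x}^2\le\frac C{1+\min(|x|-J,\,n-|x|)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take the discrete sine basis $o_j(t)\propto\sin(\pi j(t+n/2)/n)$. Its normalizing constants are at most $\sqrt{2/n}$. Sum the two geometric series, and use
\begin{equation}\label{eq:dist}
\operatorname{dist}(y\pm x,2n\mathbb Z)\ge\bigl||y|-|x|\bigr|,\qquad |x|,|y|\le n.
\end{equation}

For (ii), on $[-n,n]$ we have
\[
d_x^n(y)=\frac{\sin(\pi(y-x)/2)}{2n\sin(\pi(y-x)/2n)}.
\]
Let $r=n-|x|$. Both kernels have squared norm $1/2$, so we may assume $r\ge1$. On $|y-x|\le r$ they differ by at most $C/n$. Outside this interval each has squared norm at most $C/r$. For $d_x^{J,n}$, repeat the argument with $n-J$ in place of $n$ and $r=\min(|x|-J,n-|x|)$.
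\end{proof}

\section{Analysis of the whitened covariance matrices}
Fix $\ell_0\in\cF_n$ and put $h=e^{\ell_0/2}$. For $m\le n$,
\[
F_m=hE_m\Sigma_m(\ell_0)^{-1/2}
\]
is a system with span $h\cP_m$. Denote its reproducing kernel by $k_x^m$. The whitened covariance matrix under $\ell$ is
\begin{equation}\label{eq:white}
\Sigma_m(\ell_0)^{-1/2}\Sigma_m(\ell)\Sigma_m(\ell_0)^{-1/2}=F_m^*e^{\ell-\ell_0}F_m.
\end{equation}
We show that $k_x^m$ is nearly independent of $h$ for large $x$, and nearly independent of $m$ for bounded $x$.

\subsection{The kernel away from the origin}
We localize with a polynomial multiplier, as is customary for Christoffel functions \cite{MNT}.

\begin{lemma}\label{lem:mult}
For $0<x\le n$ there is a real even function $q(y)=\sum_{|j|\le N}q_je^{i\pi jy/n}$, not depending on $\ell_0$, with $N\le Cn/x$ and $q(x)=1$, such that $a_\pm=q\cdot(h/h(x))^{\pm1}$ satisfy
\[
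|a_\pm(y)-1|\le C\min\bigl\{1,(||y|-x|/x)^\beta\bigr\},\qquad 0<|y|\le n.
\]
\end{lemma}

\begin{proof}
Let $m=\lfloor n/x\rfloor$ and $r(y)=\sin^4(\pi my/2n)/\sin^2(\pi y/2n)$. This is a trigonometric polynomial of degree $2m-1$ in $\pi y/n$. Since $1/2<mx/n\le1$, we have $r(x)\ge c(n/x)^2$. It follows that
\[
0\le r(y)/r(x)\le C\min(|y|/x,\,x/|y|)^2,\qquad 0<|y|\le n.
\]
Set $q=(r/r(x))^{\lceil K\rceil}$. By \eqref{eq:growth}, the functions $a_\pm$ are bounded. Bernstein's inequality gives $|q'|\le C/x$. Together with \eqref{A1}, this proves the estimate for $x/2\le|y|\le2x$. For other $y$, boundedness suffices.
\end{proof}

\begin{proposition}\label{prop:kernel}
For all $n$ and $0<|x|\le n$, we have $\norm{k_x^n-d_x^n}^2\le C/|x|$.
\end{proposition}

\begin{proof}
By symmetry, let $x>0$. On $[-n,n]$ define
\[
D^\pm(y)=\frac1{2n}\sum_{t\in\mathbb I_{n\pm2N}}e^{i\pi t(y-x)/n},
\]
with $D^-=0$ if $n\le2N$. Then $\norm{D^\pm-d_x^n}^2\le N/n\le C/x$. Also $|D^\pm(y)|\le1/||y|-x|$ by \eqref{eq:dist}. Since $\beta>1/2$, for $a\in\{a_+,a_-\}$ we get
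\[
\norm{(a-1)D^\pm}^2\le C\int_0^\infty\min\{1,(z/x)^{2\beta}\}\frac{\mathrm dz}{z^2}\le\frac Cx.
\]
Thus $a_+D^-$ and $a_-D^+$ are both within $Cx^{-1/2}$ of $d_x^n$.

Let $\Pi$ be the orthogonal projection onto $h\cP_n$. The function $a_+D^-=hqD^-/h(x)$ lies in $h\cP_n$. For $p\in\cP_n$,
\[
\langle hp,a_-D^+\rangle=h(x)\langle pq,D^+\rangle=h(x)p(x),
\]
so $\Pi(a_-D^+)=k_x^n$. Consequently,
\[
\norm{k_x^n-d_x^n}\le\norm{\Pi(a_-D^+-d_x^n)}+\norm{(I-\Pi)(d_x^n-a_+D^-)}\le Cx^{-1/2}.\qedhere
\]
\end{proof}

\subsection{The kernel near the origin}
The frequencies of every $p\in\cP_n$ lie in $[-\pi/2,\pi/2]$. Hence there is one Schwartz function $\zeta$ such that $p=p*\zeta$ on $\R$ for all $n$ and all $p\in\cP_n$.

\begin{lemma}\label{lem:point}
For $p\in\cP_n$ and $x\in\R$, we have $|p(x)|\le C(1+|x|)^K\norm{hp}/h(1)$. In particular,
\[
\norm{k_x^n}\le C(1+|x|)^Kh(x)/h(1).
\]
\end{lemma}

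\begin{proof}
Normalize $h(1)=\norm{hp}=1$. Proposition~\ref{prop:kernel} gives $h(x)|p(x)|\le C(1+|x|^{-1/2})$ for $0<|x|\le n$. The function $|p|$ is $2n$-periodic. So \eqref{eq:growth} yields $|p(x)|\le C_\eta(1+|x|)^K$ whenever $\operatorname{dist}(x,2n\mathbb Z)\ge\eta$, for any $\eta\in(0,1)$.

Let $S=\sup_{|x|\le\eta}|p(x)|$. The identity $p=p*\zeta$ gives $S\le C'_\eta+C\eta S$. Choose $\eta$ with $C\eta\le1/2$.
\end{proof}

\begin{lemma}\label{lem:conv}
For every $R>0$,
\[
\lim_{J\to\infty}\ \sup_{n\ge J}\ \sup_{\ell_0\in\cF_n}\ \sup_{0<|x|\le R}\ \frac{h(1)}{h(x)}\norm{k_x^n-k_x^J}=0.
\]
\end{lemma}

\begin{proof}
Take sequences $n_i\ge J_i\to\infty$, weights $h_i$ with $h_i(1)=1$, and points $0<|x_i|\le R$. By the Arzel\`a--Ascoli theorem, we may assume that $x_i\to x$ and that $h_i\to h$ locally uniformly on $\R\setminus\{0\}$.

Let $(m_i)$ be either $(n_i)$ or $(J_i)$. Write $k^{m_i}_{x_i}=h_i(x_i)h_iq_i$ with $q_i\in\cP_{m_i}$. It suffices to show that $h_iq_i$ converges in $L^2(\R)$ to a limit that depends only on $(h,x)$.

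Let $\mathcal H$ be the space of continuous, polynomially bounded functions $p$ with spectrum in $[-\pi/2,\pi/2]$ and $hp\in L^2$. For $\varphi\in C_c^\infty(-\frac12,\frac12)$, put $\hat\varphi(y)=\int\varphi(t)e^{i\pi ty}\dd t$. We need two approximation facts.

(a) Every $p\in\mathcal H$ is a limit of functions $\hat\varphi$, both pointwise and in $L^2(h^2)$. Indeed, fix $\varphi_0$ of this kind with $\int\varphi_0=1$. The function $p((1-2\eta)y)\hat\varphi_0(\eta y)$ has the required form and tends to $p$ pointwise as $\eta\to0$. By \eqref{A1}, dilations by factors in $[1/2,1]$ are uniformly bounded on $L^2(h^2)$. They are therefore strongly continuous, which gives convergence in norm.

(b) For each $\varphi$, the functions $p_i(y)=m_i^{-1}\sum_{t\in\mathbb I_{m_i}}\varphi(t/m_i)e^{i\pi ty/m_i}$ satisfy $p_i(x_i)\to\hat\varphi(x)$ and $h_ip_i\to h\hat\varphi$ in $L^2$. Indeed, Poisson summation gives $p_i(y)=\sum_{r\in\mathbb Z}\pm\hat\varphi(y+2m_ir)$, with sign $+$ at $r=0$. Thus $p_i\to\hat\varphi$ locally uniformly, and $|p_i(y)|\le C_\varphi(1+|y|)^{-K-1}$ on $[-m_i,m_i]$. Dominated convergence applies by \eqref{A2} and \eqref{eq:growth}.

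By Lemma~\ref{lem:point}, $\norm{h_iq_i}^2=q_i(x_i)$ is bounded and $|q_i(y)|\le C_R(1+|y|)^K$. Since $q_i=q_i*\zeta$, every subsequence has a further subsequence converging locally uniformly to some $q$. By Fatou's lemma $q\in\mathcal H$, and along this subsequence $h_iq_i\to hq$ weakly in $L^2$.

Passing to the limit in $\langle h_ip_i,h_iq_i\rangle=p_i(x_i)$ gives $\langle h\hat\varphi,hq\rangle=\hat\varphi(x)$. By (a), $\langle hp,hq\rangle=p(x)$ for all $p\in\mathcal H$. This determines $q$. It also gives $\norm{hq}^2=q(x)=\lim\norm{h_iq_i}^2$, so the convergence is strong.
\end{proof}

\subsection{Simultaneous block diagonalization}
Put $\kappa=1/25$. For $1\le J_0\le n$, call $\ell,\ell_0\in\cF_n$ \emph{$J_0$-close} if
\[
|\ell(x)-\ell_0(x)|\le x^{-\kappa}\qquad\text{for }J_0\le x\le n.
\]
We write $u=\ell-\ell_0$ and $g=e^u-1$.

For a $J_0$-close pair, \eqref{eq:growth} gives $|u|\le C(J_0)$ on $[1,n]$. By \eqref{A2} and Lemma~\ref{lem:point}, $\int_{-1}^1|p|^2e^\ell\le C(J_0)\norm{hp}^2$ for $p\in\cP_m$. Closeness is symmetric in $\ell$ and $\ell_0$. Hence, for $m\le n$ and $R\le n$,
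\begin{equation}\label{eq:compare}
C(J_0)^{-1}I\preceq F_m^*e^uF_m\preceq C(J_0)I,\qquad
\int_{-R}^R|g|\frac{h^2}{h(1)^2}\le C(J_0,R).
\end{equation}

Let $O$ be the orthogonal matrix whose columns are the basis of Lemma~\ref{lem:flat}(i) in dimension $n-J$. Let $V$ be the matrix of Lemma~\ref{lem:rot} for the systems $F_n$ and $F'=(F_J,E_{J,n})$. Neither matrix depends on $\ell$.

For observations $X$ from $\cE_n$ and $(X',Z)$ from $\cE_J\otimes\cG_{J,n}$, define the invertible linear maps
\[
S_{\ell_0}X=V^\top\Sigma_n(\ell_0)^{-1/2}X,\qquad
S'_{\ell_0}(X',Z)=\Bigl(\Sigma_J(\ell_0)^{-1/2}X',\ O\bigl(e^{-\ell_0(j)/2}Z_j\bigr)_{J<j\le n}\Bigr).
\]
Put $F=F_nV$. By \eqref{eq:white}, under $\ell$ these vectors have covariance matrices
\[
B=F^*e^uF,\qquad B'=F_J^*e^uF_J\ \oplus\ O\,\diag(e^{u(j)})_{J<j\le n}\,O^\top .
\]

\begin{proposition}\label{prop:local}
Fix $J_0$. As $J\to\infty$,
\[
\norm{B-B'}_\F\to0\qquad\text{and}\qquad\norm{\mathcal N(0,B)-\mathcal N(0,B')}_{\rm TV}\to0,
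\]
uniformly over $n\ge2J$ and all $J_0$-close pairs in $\cF_n$.
\end{proposition}

\begin{proof}
The systems $F_J$ and $E_{J,n}$ have disjoint supports. So
\[
B''=F'^*e^uF'=F_J^*e^uF_J\oplus E_{J,n}^*e^uE_{J,n}.
\]
We compare both $B'$ and $B$ with $B''$.

First apply $E_{J,n}^*gE_{J,n}-g(j)I$ to the column $o_{j-J}$ of $O$. Since $E_{J,n}$ is an isometry, Lemma~\ref{lem:flat}(i) gives
\[
\norm{B'-B''}_\F^2\le C\sum_{J<j\le n}\int_J^n\frac{(g(y)-g(j))^2}{(1+|y-j|)^2}\dd y.
\]
Let $J\ge J_0$. For $1/2\le y/j\le2$ we have $|g(y)-g(j)|\le C\min\{j^{-\kappa},(|y-j|/j)^\beta\}$. This part of the $j$th integral is at most $Cj^{-1-\kappa(2-1/\beta)}$. Elsewhere $|y-j|\ge\max(y,j)/2$, and the total contribution is at most
\[
C\sum_{j>J}j^{-1-2\kappa}+C\int_J^\infty y^{-1-2\kappa}\dd y.
\]
Hence $\norm{B'-B''}_\F\le CJ^{-c}$.

Next, $B-B''=\int g(x)\bigl(F(x)^*F(x)-F'(x)^*F'(x)\bigr)\dd x$. Split this integral at $|x|=R$, where $J_0\le R\le J$. The reproducing kernel of $F'$ is $k_x^J$ for $|x|\le J$ and $d_x^{J,n}$ for $|x|>J$. Lemma~\ref{lem:rot}, Lemma~\ref{lem:flat}(ii) and Proposition~\ref{prop:kernel} give
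\[
|F(x)-F'(x)|^2\le C\Bigl(\frac1{|x|}+\frac1{1+||x|-J|}+\frac1{1+n-|x|}\Bigr).
\]
Write $F^*gF-F'^*gF'=(F-F')^*gF+F'^*g(F-F')$. The part $|x|>R$ then has squared Frobenius norm at most
\[
4\int_{R<|x|\le n}g^2|F-F'|^2\le C\bigl(R^{-2\kappa}+J^{-2\kappa}\log J+n^{-2\kappa}\log n\bigr)\le CR^{-\kappa}.
\]
The part $|x|\le R$ has Frobenius norm at most
\[
\sqrt2\int_{-R}^R|g(x)|\,\norm{k_x^n-k_x^J}\bigl(\norm{k_x^n}+\norm{k_x^J}\bigr)\dd x.
\]
For fixed $R$ this tends to zero uniformly, by Lemmas~\ref{lem:point} and~\ref{lem:conv} and by \eqref{eq:compare}.

Letting $J\to\infty$ and then $R\to\infty$ proves the first claim. By \eqref{eq:compare}, the eigenvalues of $B$ and $B'$ have a positive lower bound that depends only on $J_0$. The second claim follows from \eqref{eq:KL}.
\end{proof}

\section{Asymptotic equivalence via random rounding}
Proposition~\ref{prop:local} requires a center $\ell_0$ that does not depend on the data. We construct one and then prove the theorems.

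\subsection{Choice of the center}
\begin{lemma}\label{lem:pilot}
There is a constant $x_0$ such that, for $x_0\le x\le n$, each of $\cE_n$, $\cG_n$ and $\cE_J\otimes\cG_{J,n}$ (with $n\ge2J$) admits an estimator $\hat\ell(x)$ satisfying
\[
\sup_{\ell\in\cF_n}\Ex_\ell\min\{1,|\hat\ell(x)-\ell(x)|\}\le Cx^{-1/4}.
\]
\end{lemma}

\begin{proof}
It suffices to find $\hat w>0$ with $\Ex|\hat we^{-\ell(x)}-1|\le Cx^{-1/4}$. Let $m=\lceil\sqrt x\rceil$. In $\cG_n$, average $Z_j^2$ over the $m$ indices nearest to $x$. The relative bias is $O((m/x)^{1/2})$ and the relative variance is $O(1/m)$.

In $\cE_n$, apply the filter $q$ of Lemma~\ref{lem:mult}. Its degree $N$ is at most $n/4$ if $x_0$ is large. The filtered sample $\tilde X$ has length $n'=n-2N$ and covariance $e^{\ell(x)}E_{n'}^*\tilde a^2E_{n'}$. Here $\tilde a(y)=a_+(ny/n')$, and $a_+$ is formed with $\ell$ in place of $\ell_0$.

Average $\langle\tilde X,o_j\rangle^2$ over the $m$ indices nearest to $x'=n'x/n$. Since $\tilde a$ is bounded, the relative variance is $O(1/m)$. The relative bias is at most
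\[
C\max_j\int_0^{n'}\Bigl(\frac{|y-x'|}{x'}\Bigr)^{1/2}\frac{\mathrm dy}{(1+|y-j|)^2}\le C(m/x)^{1/2},
\]
where the maximum is over the chosen indices.

In the product experiment, use $\cE_J$ if $x\le J$. Otherwise use the $m$ nearest indices in $(J,n]$.
\end{proof}

The next step is a form of Le Cam's discretization of a preliminary estimator. Random rounding is used for a similar purpose in the theory of reproducible algorithms \cite{ILPS}.

\begin{lemma}\label{lem:round}
Let $J_0\le n$ be a sufficiently large power of two, and let $U$ be uniform on $[0,1)$ and independent of the data. There is a map $(\ell,U)\mapsto\ell_U\in\cF_n$ with countable range such that $\ell_U$ is $J_0$-close to $\ell$. In each experiment of Lemma~\ref{lem:pilot}, there is a function $\hat\ell_U$ of the data and $U$ with
\[
\sup_{\ell\in\cF_n}P_\ell(\hat\ell_U\ne\ell_U)\le CJ_0^{-1/12}.
\]
\end{lemma}

\begin{proof}
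For each $i$ with $J_0\le2^i\le n$, take the points $x=2^i(1+k2^{-i/12})$, $k=0,1,\dots$, that lie in $[2^i,2^{i+1})\cap(0,n]$. The \emph{label} of $(\ell,U)$ is the list of the integers $\lfloor2^{i/12}\ell(x)+U\rfloor$ at all these points.

For every label that occurs, fix one element of $\cF_n$ that has this label for some value of $U$. Let $\ell_U$ be the element fixed for the label of $(\ell,U)$. At the grid points, $|\ell-\ell_U|\le2\cdot2^{-i/12}$. By \eqref{A1}, $|\ell(x)-\ell_U(x)|\le Cx^{-1/24}\le x^{-\kappa}$ on $[J_0,n]$ when $J_0$ is large.

Define $\hat\ell_U$ in the same way from the estimates $\hat\ell(x)$. Put $\hat\ell_U=0$ if the resulting label does not occur. For real $a,b$, we have $P(\lfloor a+U\rfloor\ne\lfloor b+U\rfloor)=\min(1,|a-b|)$. So the two labels differ with probability at most
\[
C\sum_{2^i\ge J_0}2^{i/12}\,2^{i/12}\,2^{-i/4}\le CJ_0^{-1/12}.\qedhere
\]
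\end{proof}

We also need the following result for independent observations. It is proved in Appendix~A.

\begin{proposition}\label{prop:GW}
With parameter set $\cF_n$ and $n\ge2J\ge2$, we have $\LC(\cG_{J,n},\cW_{J,n})\le CJ^{-c}$.
\end{proposition}

\subsection{The product approximation and the transfer of rates}
\begin{proof}[Proof of Theorem~\ref{thm:product}]
Given $X$, draw $U$ and output $(S'_{\hat\ell_U})^{-1}S_{\hat\ell_U}X$. Outside an event of probability $CJ_0^{-1/12}$, this equals $(S'_{\ell_U})^{-1}S_{\ell_U}X$. Conditionally on $U$, the latter is a fixed linear function of $X$, and Proposition~\ref{prop:local} applies to it.

In the other direction, compute $\hat\ell_U$ from $(X',Z)$ and use the inverse linear map. Thus
\[
\limsup_{J\to\infty}\ \sup_{n\ge2J}\LC(\cE_n,\cE_J\otimes\cG_{J,n})\le CJ_0^{-1/12}.
\]
Let $J_0\to\infty$ and apply Proposition~\ref{prop:GW}.
\end{proof}

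\begin{lemma}\label{lem:fill}
Fix $J\ge1$ and $\eps>0$. For $n>J$, there are randomizations from $\cW_{J,n}$ to $\cW_n$ and from $\cG_{J,n}$ to $\cG_n$ that satisfy \eqref{eq:dom} with a constant $C(J,\eps)$.
\end{lemma}

\begin{proof}
Let $\hat c=\int_J^{J+1}\mathrm dY$ or $\hat c=\log Z_{J+1}^2$, respectively. For some $M=M(\eps)$, we have $|\hat c-\ell(J)|\le M$ with probability at least $1-\eps/2$, uniformly in $\ell$.

Simulate the missing block on $(0,J]$ with the constant $\hat c$ in place of $\ell$. On the event above, \eqref{eq:growth} bounds the divergence of the simulated law from the true law of the block by $C(J,M)$. Apply \eqref{eq:KLdom} with $\eps/2$ conditionally on the observed block, and integrate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
Inequality \eqref{eq:dom} extends from events to functions with values in $[0,1]$. This gives the statement on risks. It also shows that randomizations with constants $(C_1,\eps_1)$ and $(C_2,\eps_2)$ compose to one with constants $(C_1C_2,\eps_1+C_1\eps_2)$. So it suffices to treat, for every $\eps$, each step of the cycle $\cE_n\to\cW_n\to\cG_n\to\cE_n$.

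For large fixed $J$, we can pass from $\cE_n$ to $\cW_{J,n}$, and from $\cW_n$ to $\cG_{J,n}$, with total variation error at most $\eps/2$. This uses Theorem~\ref{thm:product} and Proposition~\ref{prop:GW}. Lemma~\ref{lem:fill} then completes the first two steps.

For the third step, choose $J_0$ so that the error probability in Lemma~\ref{lem:round} is at most $\eps/2$. Then fix $J$ so that $\norm{B-B'}_\F\le1$ in Proposition~\ref{prop:local}. Given a center $\ell_0$, draw $\xi\sim\mathcal N(0,I_J)$ and apply $S_{\ell_0}^{-1}$ to the vector
\[
\Bigl(\xi,\ O\bigl(e^{-\ell_0(j)/2}Z_j\bigr)_{J<j\le n}\Bigr).
\]
Its covariance is $B'$ with the first block replaced by $I_J$. If $\ell_0$ is $J_0$-close to $\ell$, then by \eqref{eq:compare} this matrix is within Frobenius distance $1+C(J_0)\sqrt J$ of $B$. By \eqref{eq:KL}, the output has bounded divergence from $\mathcal N(0,\Sigma_n(\ell))$.

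Use the center $\hat\ell_U$. Replace it by $\ell_U$ at the cost $\eps/2$, and apply \eqref{eq:KLdom} with $\eps/2$ conditionally on $U$.
\end{proof}

\subsection{Removing the low-frequency block}
\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
(i) Fix $J$. Let $\mathcal L_J=(L_\ell)$ be any of $\cE_J,\cG_J,\cW_J$. By Theorem~\ref{thm:product} and Proposition~\ref{prop:GW}, it suffices to show that
\begin{equation}\label{eq:drop}
\LC(\mathcal L_J\otimes\cW_{J,n},\ \cW_{J,n})\to0\qquad(n\to\infty).
\end{equation}

Give $\cF_J$ the topology of locally uniform convergence on $(0,J]$. By \eqref{A2}, \eqref{eq:growth} and dominated convergence, $\ell\mapsto L_\ell$ is continuous in total variation. The distance between $L_\ell$ and $L_{\ell'}$ is unchanged when the same constant is added to both functions. The set $\{\ell\in\cF_J:|\ell(1)|\le1\}$ is compact. Hence, for each $\eps>0$, there are a finite set $\mathcal X\subset(0,J]$ containing $1$ and a number $\eta>0$ such that
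\[
\max_{\mathcal X}|\ell-\ell'|\le2\eta\quad\Longrightarrow\quad\norm{L_\ell-L_{\ell'}}_{\rm TV}\le\eps .
\]

By (E) and Lemma~\ref{lem:fill}, the values of $\ell$ on $\mathcal X$ can be estimated uniformly consistently from $\cW_{J,n}$ alone. In a countable dense subset of $\cF_J$, choose the first $\ell'$ that matches these estimates within $\eta$, or $\ell'=0$ if there is none. Simulate the block from $L_{\ell'}$. The total variation error is at most $\eps+o(1)$, which proves \eqref{eq:drop}.

\smallskip
(ii) Suppose that (L) fails. Along a subsequence, there are $\ell,\ell_0\in\Theta_n$ such that $u=\ell-\ell_0$ satisfies $|u(x_*)|\ge\delta$ and $\int_0^nu^2\to s<\infty$.

Put $a(x)=\min(1,|u(x)|)$. By \eqref{A1}, we have $|u|\ge a(x)/2$ on an interval of length $cxa(x)^2$ ending at $x$. This has two consequences. First, $\int_0^{x_*}u^2\ge\gamma$ for some fixed $\gamma>0$. Second, $a(x)=O(x^{-1/4})$ uniformly, so the pairs are $J_0$-close for a fixed $J_0$.

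Write $M=F_n^*gF_n=M_0+M_1$, where $M_0$ comes from $|x|\le R$ and $M_1$ from $|x|>R$. By Lemma~\ref{lem:point} and \eqref{eq:compare}, $\norm{M_0}_1\le C(J_0,R)$. By Proposition~\ref{prop:kernel} and $\norm{d_x^n}^2=1/2$,
\begin{equation}\label{eq:M1}
\norm{M_1}_\F^2\le2\int_R^ng(x)^2\norm{k_x^n}^2\dd x\le(1+\eta_R)\int_R^nu^2,
\end{equation}
where $\eta_R\to0$ as $R\to\infty$. In particular, $\norm M_\F$ is bounded. By \eqref{eq:compare}, the eigenvalues $\tau_j$ of $I+M$ stay in a compact subset of $(0,\infty)$.

Under $\ell_0$, the exact log-likelihood ratio has the law of
\[
\tfrac12\sum_j\bigl((1-\tau_j^{-1})\xi_j^2-\log\tau_j\bigr),\qquad\xi\sim\mathcal N(0,I_n).
\]
Its moments of every order are bounded in $n$. Now assume $\LC(\cE_n,\cW_n)\to0$. Then this variable has the same limit law as its white noise counterpart, which is normal with variance $s/2$. Its variance and fourth cumulant must converge:
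\[
\tfrac12\sum_j(1-\tau_j^{-1})^2\to s/2,\qquad 3\sum_j(1-\tau_j^{-1})^4\to0.
\]
Thus $\norm M_\op\to0$ and $\norm M_\F^2\to s\ge\gamma$. On the other hand,
\[
\norm M_\F^2\le\norm M_\op\norm{M_0}_1+\norm M_\F\norm{M_1}_\F .
\]
With \eqref{eq:M1}, this gives $s\le(1+\eta_R)(s-\gamma)$ for all large $R$, a contradiction.

\smallskip
(iii) It remains to derive (E) from (L) for convex $\Theta_n$. We use the reduction to tests of Donoho and Liu \cite{DL}. Fix $x,\delta,\eps>0$. For $k\in\mathbb Z$, consider the convex sets
\[
\{\ell\in\Theta_n:\ell(x)\le k\delta\}\qquad\text{and}\qquad\{\ell\in\Theta_n:\ell(x)\ge(k+1)\delta\}.
\]
By (L), their distance in $L^2(0,n)$ is at least some $D_n\to\infty$ that does not depend on $k$. A separating hyperplane gives a linear test with both errors at most $\Phi(-D_n/2\sqrt2)$. If one set is empty, use a trivial test.

The statistic $\hat c=\int_0^1\mathrm dY$ is within some $M=M(x,\eps)$ of $\ell(x)$ with probability at least $1-\eps$. Run the tests with $|k\delta-\hat c|\le M+2\delta$. Let $\hat k$ be the smallest such $k$ whose test selects the first set, with $\hat k=0$ if there is none.

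On the event $|\hat c-\ell(x)|\le M$, only tests with $|k\delta-\ell(x)|\le2M+2\delta$ are used. Their number is bounded, so with probability $1-o(1)$ none of them errs. In that case $|\hat k\delta-\ell(x)|\le\delta$. This proves (E).
\end{proof}

\section{The mixed fractional and long-memory models}
A \emph{limit profile} of $(\Theta_n)$ is a locally uniform limit on $(0,\infty)$, along a subsequence, of functions $\ell_n-\ell_n(1)$ with $\ell_n\in\Theta_n$. Both corollaries rest on the following criterion.

\begin{lemma}\label{lem:profile}
Let $\Theta_n\subset\cF_n$. Suppose that every limit profile has one of the forms
\[
-\rho\log x\quad(\rho\in\R),\qquad\qquad\log(1-w+wx^{-\rho})\quad(0\le w\le1,\ 0\le\rho\le\tfrac12).
\]
Then {\rm(E)} holds.
\end{lemma}

\begin{proof}
By \eqref{eq:growth}, we may assume $|\rho|\le2K$. The listed functions then form a compact set $\mathcal C$.

We first show that any $\psi\in\mathcal C+\R$ is determined almost surely by $\mathrm dY=\psi\dd x+\sqrt2\dd\mathbb W$ on $[1,\infty)$. The noise in the averages $2^{-i}\int_{2^i}^{2^{i+1}}\mathrm dY$ is almost surely $O(2^{-i/3})$. If their successive differences have a nonzero limit, then $\psi=c_0-\rho\log x$, and the averages determine $\rho$ and $c_0$.

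Otherwise $\psi=c_0+\log(1+bx^{-\rho})$ with $b\ge0$ and $0<\rho\le1/2$, and the averages converge to $c_0$. Moreover, almost surely,
\[
\int_1^Rx^{-1/2}(\mathrm dY-c_0\dd x)=b(1+o(1))\int_1^Rx^{-1/2-\rho}\dd x+o(\log R),\qquad R\to\infty.
\]
Since $\rho\le1/2$, this determines $b$, and also $\rho$ when $b>0$.

Fix $x,\eps,M>0$ and put $\mathcal C'=\mathcal C+[-M,M]$. For a prior $\mu$ on $\mathcal C'$, let $r_R(\mu)$ be the Bayes risk for estimating $\psi(x)$ from the observation on $[1,R]$, with loss $\min(1,|\cdot|)$. Risk functions are continuous in $\psi$. So $r_R$ is upper semicontinuous on the compact set of priors.

By martingale convergence, $r_R(\mu)\downarrow0$ for each $\mu$. Dini's theorem makes this convergence uniform. The minimax risk equals the supremum of the Bayes risks \cite{St}. Hence, for some $R$, there is an estimator with risk at most $\eps$ on all of $\mathcal C'$.

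In $\cW_n$, the statistic $\hat c=\int_0^1\mathrm dY$ is independent of the observation on $[1,n]$. Choose $M$ so that $|\hat c-\ell(1)|\le M$ with probability at least $1-\eps$. By the Arzel\`a--Ascoli theorem, on this event $\ell-\hat c$ is within $o(1)$ of an element of $\mathcal C'$ on $[1,R]\cup\{x\}$, uniformly over $\Theta_n$. Apply the estimator to $\mathrm dY-\hat c\dd x$ and add $\hat c$. The risk is at most $2\eps+o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mfou}]
Constants in this proof depend on the parameter box.

We have $|\omega\phi_\theta'(\omega)/\phi_\theta(\omega)|\le3$, and $\lambda\le|\lambda+2\pi k|$ for $0<\lambda\le\pi$. So every term of \eqref{eq:alias} satisfies \eqref{A1} with $\beta=1$ and $K=3$, and so does the sum. For \eqref{A2}, let $x\le1$. Since $T_n\ge1$, the term $k=0$ is at most $Cx^{-\max(\rho,0)}$ times its value at $x=1$. The other terms change by bounded factors. Thus the model lies in $\cF_n$ for a fixed $K$. Also, $\Delta_n\le1$ gives
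\begin{equation}\label{eq:floor}
\sum_{k\ne0}\phi_\theta\bigl((\lambda+2\pi k)/\Delta_n\bigr)\le C,\qquad|\lambda|\le\pi.
\end{equation}

\emph{Sufficiency.} Let $T_n\to\infty$ and take any sequence $\theta_n$ in the box. For bounded $x$, the sum in \eqref{eq:floor} at $\lambda=\pi x/n$ is $1+o(1)$ times its value at $0$. Hence, locally uniformly in $x>0$,
\[
\ell_n(x)-\ell_n(1)=\log(1-w_n+w_nx^{-\rho_n})+o(1),\qquad\frac{w_n}{1-w_n}\asymp\sigma_n^2T_n^{\rho_n}.
\]
Pass to a subsequence with $(w_n,\rho_n)\to(w,\rho)$. If $\rho<0$, then $w=0$. So the profile is zero whenever $\rho\le0$. If $\rho>0$ and $\sigma_->0$, then $w=1$. If $H_+\le3/4$, then $\rho\le1/2$. Lemma~\ref{lem:profile} and Theorem~\ref{thm:equiv}(i) now give equivalence.

\emph{Necessity.} We exhibit pairs that violate (L). By \eqref{eq:floor}, at $x=1$ the term $k=0$ carries at least a fixed fraction of \eqref{eq:alias}.

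Suppose that $T_n$ is bounded along a subsequence. Fix $(\sigma,H)$, and let $\ell,\ell_0$ correspond to $\alpha_-,\alpha_+$. Comparing the sums term by term gives
\[
0\le\ell(x)-\ell_0(x)\le\frac C{1+(x/T_n)^2},\qquad \ell(1)-\ell_0(1)\ge c.
\]

Suppose instead that $T_n\to\infty$, $\sigma_-=0$ and $H_+>3/4$. Fix $\alpha$ and $H=H_+$, and let $\ell,\ell_0$ correspond to $\sigma^2=T_n^{-\rho}$ and $\sigma=0$. Then
\[
0\le\ell(x)-\ell_0(x)\le\log(1+Cx^{-\rho}),\qquad\ell(1)-\ell_0(1)\ge c.
\]
The upper bound is square integrable because $\rho>1/2$.

In both cases (L) fails, and Theorem~\ref{thm:equiv}(ii) applies.
\end{proof}

\begin{remark}
Corollary~\ref{cor:mfou} reduces LAN to a calculation in $L^2$. For example, let $\sigma>0$, $H>3/4$, $\Delta_n\to0$ and $T_n\to\infty$. The gradient $\nabla_\theta\log f_\theta(\Delta_n\omega)$ is a weighted mean of $\nabla_\theta\log\phi_\theta$ over the aliases of $\omega$, and it converges to $\nabla_\theta\log\phi_\theta(\omega)$. It is dominated by $\sup_{\omega'\ge\omega}|\nabla_\theta\log\phi_\theta(\omega')|$, which has a square integrable bound locally uniformly in $\theta$. The local experiments at scale $T_n^{-1/2}$ therefore converge to the Gaussian shift with information
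\[
\frac1{2\pi}\int_0^\infty\nabla_\theta\log\phi_\theta\,(\nabla_\theta\log\phi_\theta)^\top\dd\omega .
\]
This is the limit in \cite{CSZ} before orthogonalization. No polynomial mesh condition is needed.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:lm}]
Conditions \eqref{A1} and \eqref{A2} hold for a fixed $K$. Also $\ell(x)-\ell(1)=-\rho\log x+O(n^{-\beta})$ for bounded $x$. So (i) follows from Lemma~\ref{lem:profile} and Theorem~\ref{thm:equiv}(i).

For (ii), both hypotheses are convex in $\cW_n$. The maximin power there is $\Phi(D-\Phi^{-1}(1-a))$, where $D$ is their distance in units of the noise level. Indeed, the Neyman--Pearson test for a closest pair is least favorable at that pair. With $\delta=rn^{-1/3}$,
\[
D^2=\frac n{2\pi}\inf\int_0^\pi\bigl(\rho\log\lambda-w(\lambda)\bigr)^2\dd\lambda,
\]
where $\delta\le\rho\le\rho_+$ and $w$ is $2L$-Lipschitz.

Put $b=\delta/L$, which is less than $\pi$ for large $n$. Let $e(y)=(\log y+2-2y)\mathbf 1_{y\le1}$, so that $\int_0^1e^2=1/3$. The function $G(y)=-\int_0^ye=y(y-1-\log y)$ is nonnegative on $[0,1]$ and vanishes at both ends. Integration by parts gives
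\[
\int_0^1\bigl(\rho\log(by)-w(by)\bigr)e(y)\dd y=\int_0^1G(y)\Bigl(\frac\rho y-bw'(by)\Bigr)\dd y\ge\delta\int_0^1Ge'=\frac\delta3 .
\]
By the Cauchy--Schwarz inequality, the infimum is at least $b\delta^2/3$. This value is attained at $\rho=\delta$ and $w(\lambda)=\delta\log\lambda-\delta e(\lambda/b)$, which is $2L$-Lipschitz. Hence $D^2=r^3/(6\pi L)$.

By (i), tests transfer in both directions with $o(1)$ changes of level and power. Continuity in $a$ finishes the proof.
\end{proof}

\section{Concluding summary}
Under \eqref{A1} and \eqref{A2}, the argument runs as follows:
\[
\begin{aligned}
\text{stationary sample}&\longrightarrow\text{randomly rounded center}\\
&\longrightarrow\text{whitening and direct rotation}\\
&\longrightarrow\text{low-frequency block and independent variances}\\
&\longrightarrow\text{low-frequency block and white noise}\\
&\longrightarrow\text{white noise, when (E) holds.}
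\end{aligned}
\]
Three limits of the results should be noted. Lemma~\ref{lem:conv} uses compactness, so Theorem~\ref{thm:product} has no explicit rate in $J$. For general nonconvex families we prove that (L) is necessary, but not that (E) is. Finally, our smoothness is of H\"older type, so for bounded spectra we do not cover the full Sobolev and Besov classes of \cite{GNZ}.

\appendix
\section{From independent variances to white noise}
On a single frequency scale, results of this kind are in \cite{GN,GNZ}. We need errors that can be summed over all scales. We use the multiresolution scheme of Brown, Carter, Low and Zhang \cite{BCLZ}, and bound the error of each step with Gross's inequality \cite{Gr}:
\begin{equation}\label{eq:LSI}
\KL(P\|Q)\le\frac{\tau^2}2\,\Ex_P\Bigl|\nabla\log\frac{\mathrm dP}{\mathrm dQ}\Bigr|^2
\quad\text{if }Q=\mathcal N(\mu,\tau^2I)\text{ and }\sqrt{\mathrm dP/\mathrm dQ}\in H^1(Q).
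\end{equation}

We say that two experiments can be exchanged at \emph{cost} $\eta$ if there are randomizations in both directions with squared Hellinger error at most $\eta$. The cost may depend on the parameter. Costs add over independent products. Their square roots add along chains. Passing to a sufficient statistic costs nothing.

\begin{lemma}\label{lem:merge}
Let $s\ge2$ be an integer, $a\in\R$ and $|\delta|\le1$.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item The observation $e^a\chi_s^2$ can be exchanged for $\mathcal N(a,2/s)$ at cost $C/s$.
\item The independent pair $(e^{a+\delta/2}\chi_s^2,\ e^{a-\delta/2}\chi_s^2)$ can be exchanged for the independent pair $(e^a\chi_{2s}^2,\ \mathcal N(\delta\sqrt s/2,1))$ at cost $C(\delta^2+s\delta^4)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The variable $z=\log(\chi_s^2/s)$ has density proportional to $\exp(s(z-e^z)/2)$. By \eqref{eq:LSI}, its divergence from $\mathcal N(0,2/s)$ is at most $\frac s4\Ex(e^z-1-z)^2$. On $\{e^z\ge1/2\}$, the square is at most $C(e^z-1)^4$, whose mean is $O(s^{-2})$. The complement contributes an exponentially small amount.

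(ii) Let $G_1,G_2$ be the two chi-square variables. Then $G=G_1+G_2$ and $R_0=(G_1-G_2)/G$ are independent. The variable $R_0$ has density proportional to $(1-r^2)^{s/2-1}$. This is the law of one coordinate of a uniform unit vector in $\R^{s+1}$, and $\Ex R_0^2=1/(s+1)$.

Put $t=\tanh(\delta/2)$. The observed pair is in bijection with its sum and normalized difference,
\[
S=e^aG\cosh(\delta/2)(1+tR_0),\qquad R=\frac{t+R_0}{1+tR_0}.
\]
Given $R$, the variable $S$ is a scaled $\chi^2_{2s}$ whose log-scale is $a+O(\delta^2+|\delta R_0|)$. Replacing $S$ by $e^aG$ therefore costs at most $Cs\,\Ex(\delta^2+|\delta R_0|)^2\le C(s\delta^4+\delta^2)$.

It remains to treat $R$. Its density relative to the law of $R_0$ is $(1-t^2)^{s/2}(1-tr)^{-s}$. Let $P$ be the law on $\R^{s+1}$ with this density relative to $\mathcal N(0,I)$, where $r=y_1/|y|$. Under $P$, the statistic $r$ is sufficient, has the law of $R$, and is independent of $|y|^2\sim\chi_{s+1}^2$. Let $Q=\mathcal N(\nu e_1,I)$ with $\nu=\delta\sqrt s/2$, for which $y_1$ is sufficient. We have
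\[
\nabla\log\frac{\mathrm dP}{\mathrm dQ}=\frac{st}{(1-tr)|y|}\Bigl(e_1-\frac{ry}{|y|}\Bigr)-\nu e_1 .
\]
The length of this vector is at most
\[
C\Bigl(|\delta|\,\bigl|s/|y|-\sqrt s\bigr|+s|\delta r|/|y|+\sqrt s\,|\delta|^3\Bigr).
\]
Under $P$, we have $\Ex|y|^{-2}=1/(s-1)$, $\Ex r^2\le C(\delta^2+1/s)$, and
\[
\Ex\bigl(s/|y|-\sqrt s\bigr)^2\le\Ex\frac{(s-|y|^2)^2}{|y|^2}=\frac{2s-1}{s-1}\le3 .
\]
Thus \eqref{eq:LSI} gives $\KL(P\|Q)\le C(\delta^2+s\delta^4)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:GW}]
We may assume that $J$ is large. Let $b=2\beta/(2\beta+1)\in(1/2,2/3]$.

Partition $(J,n]$ from the right, starting at $x=n$. While $x-J>J^{1/4}$, remove the block $(x-m,x]$, where $m$ is the largest power of two not exceeding $\min\{x^b,(x-J)/2\}$. Then replace $x$ by $x-m$. The final piece has length between $J^{1/4}/2$ and $J^{1/4}$.

Consider one block $(x-m,x]$. Write $\ell_I$ for the mean of $\ell$ over a dyadic subinterval $I$. For $s=2,4,\dots,m$, let $\mathcal H_s$ consist of the following independent observations:
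\begin{itemize}[itemsep=1pt]
\item $e^{\ell_I}\chi_s^2$ for every $I$ of length $s$;
\item $\mathcal N\bigl(\frac12|I'|^{1/2}(\ell_{I'}-\ell_{I''}),1\bigr)$ for every $I$ with $4\le|I|\le s$, where $I',I''$ are its halves.
\end{itemize}

Replacing $\ell$ by its means over intervals of length two costs $Cmx^{-2\beta}$, in both the Whittle and the white noise experiment on this block. By sufficiency, the first then becomes $\mathcal H_2$. The second reduces to its Haar coefficients. These form $\mathcal H_m$ with the last chi-square variable replaced by $\mathcal N(\ell_I,2/m)$. By Lemma~\ref{lem:merge}(i), that replacement costs $C/m$.

Adjacent means at scale $s$ differ by $O((s/x)^\beta)$. By Lemma~\ref{lem:merge}(ii), the step from $\mathcal H_s$ to $\mathcal H_{2s}$ costs at most
\[
C\frac ms\bigl((s/x)^{2\beta}+s(s/x)^{4\beta}\bigr).
\]
These bounds increase geometrically in $s$ because $\beta>1/2$. Since $m\le x^b$, the total cost of the block is at most
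\[
C\bigl((m/x)^{2\beta}+m(m/x)^{4\beta}+1/m\bigr)\le C\bigl(mx^{-2b}+1/m\bigr).
\]

The terms $mx^{-2b}$ sum over all blocks to at most $CJ^{1-2b}$. If $x^b\le(x-J)/2$, then $1/m\le4mx^{-2b}$. For the other blocks $m\ge(x-J)/4$. Along them $x-J$ decreases geometrically, so their terms $1/m$ sum to at most $CJ^{-1/4}$.

On the final piece, of length $s\asymp J^{1/4}$, replace $\ell$ by its mean and use Lemma~\ref{lem:merge}(i). This costs $C(s(s/J)^{2\beta}+1/s)\le CJ^{-1/4}$. Altogether,
\[
\LC(\cG_{J,n},\cW_{J,n})^2\le C\bigl(J^{1-2b}+J^{-1/4}\bigr).\qedhere
\]
\end{proof}

\section{Why the H\"older exponent must exceed one half}
The threshold is the one known for regression and density estimation \cite{BZ}. For $n\ge4$, consider
\[
f_0=1,\qquad f_1(\lambda)=1+n^{-1/2}\cos(n\lambda).
\]
We have
\[
|\ell_1(x)-\ell_1(y)|\le Cn^{-1/2}\min(1,|x-y|)\le C|\log(x/y)|^{1/2},\qquad x,y\in(0,n].
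\]
So both densities satisfy \eqref{A1} and \eqref{A2} with $\beta=1/2$ and an absolute constant $K$. Condition (E) holds for this two-point family, since $\ell_1\to0$ uniformly.

The two $n\times n$ covariance matrices are equal, so $\cE_n$ carries no information. However, $\int_0^n\ell_1^2\to1/2$, so the two white noise laws stay a positive distance apart. Thus Theorem~\ref{thm:equiv}(i) fails at $\beta=1/2$. For fixed $J$ we also have $\int_J^n\ell_1^2\to1/2$, so Theorem~\ref{thm:product} fails there as well.

\end{document}
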